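\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{Score Approximation in the Perturbative Regime --\\ An Energy Identity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoo, Oster and Peng bounded the error of approximating the score of a diffusion model with finitely many eigenfunctions of the backward Kolmogorov operator, for data close to the stationary density. We give a short proof of their theorem. After multiplication by the density ratio, the score error consists of exactly two terms, and the classical energy identity controls both. No perturbation series or decay estimate is needed. The proof covers every perturbation scale $0<\delta<1$ and gives a smaller bound than the original. Their companion theorem for the Fourier basis follows in a few lines, for any complete eigenbasis and without a decay condition on the coefficients.

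\medskip
\noindent\textbf{MSC:} 60J60, 47D07, 65C20, 65M70

\noindent\textbf{Keywords:} Diffusion models, Score approximation, Eigenfunction expansions, Energy identity
\end{abstract}

\section{Introduction}

A diffusion model produces samples from a data density $\rho_0$ by reversing a noising process \cite{anderson,song}. We take this process to be the overdamped Langevin dynamics
\begin{equation}\label{eq:sde}
 \mathrm{d}x_t=-\nabla V(x_t)\dd t+\sqrt2\dd w_t,\qquad x_0\sim\rho_0,
\end{equation}
with law $\rho_t$, stationary density $\rho_\infty=e^{-V}/Z$ and generator $\cL=\Delta-\nabla V\cdot\nabla$. The reversal requires the score $\nabla\log\rho_t$. The quality of an approximate score $s$ is measured by the score matching loss \cite{hyvarinen}, integrated in time:
\begin{equation}\label{eq:loss}
 \cJ(s)=\int_0^\infty\!\!\int_{\R^d}\frac12\,|\nabla\log\rho_t(x)-s(t,x)|^2\rho_t(x)\dd x\dd t .
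\end{equation}

Khoo, Oster and Peng \cite{kop} build $s$ from the first $M$ nonconstant eigenfunctions of $\cL$. Suppose that $\rho_0=(1+\delta g)\rho_\infty$ with $|g|\le1$, and that $r(m)$ bounds the gradient energy of the modes of $g$ from the $m$-th onward. Their main theorem \cite[Theorem~3]{kop} states that
\begin{equation}\label{eq:kop}
 \min_s\cJ(s)\le\frac{\delta^2}{|\lambda_1|}\left(r(M+1)+\Big(\frac{\delta}{1-\delta}\Big)^2r(1)\right),
\end{equation}
where $|\lambda_1|$ is the spectral gap. The purpose of this note is to prove \eqref{eq:kop} as directly as possible.

\subsection{Contributions}

\begin{enumerate}
\item We bound the score error by the $L^2$ norms of the discarded and the retained parts of $g$. This takes two displayed lines, and the resulting bound involves neither a derivative of $g$ nor an eigenvalue.

\item We deduce \eqref{eq:kop} for all $0<\delta<1$, with an extra factor $3/4$ and with $|\lambda_{M+1}|$ in place of $|\lambda_1|$ in the truncation term (Theorem~\ref{thm:main}). The proof avoids some pointwise estimates of \cite{kop} that do not hold in general.

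\item We obtain the Fourier convergence theorem \cite[Theorem~4]{kop} by orthogonal projection (Theorem~\ref{thm:conv}). This replaces the binomial and multinomial expansions of \cite[Appendix~C]{kop}.
\end{enumerate}

\subsection{Related Work}

\quad\textbf{Eigenfunction methods for the score:} Shen, Wang, Riabiz and Oates \cite{shen} use the spectrum of the generator for score matching, and write the loss in terms of the ratio $\rho_t/\rho_\infty$, as we do. Holk, Strauch and Trottner \cite{holk} study reflected diffusions with a density bounded below. They approximate the score by the logarithmic gradient of the truncated spectral series of the density. Miyatake \cite{miyatake} studies gradients of Hermite and Fourier modes under two-sided bounds on the density ratio, and obtains algebraic approximation rates on the torus for H\"older densities.

\textbf{The original error analysis:} The only earlier argument for \eqref{eq:kop} that we know of is the one in \cite{kop}, and we take our trial score from there. That argument expands $\rho_\infty/\rho_t$ in a geometric series, estimates the remainder, extracts the slowest exponential decay at each point $x$, and then changes the weight from $\rho_t$ to $\rho_0$. We need none of these four steps. The last two are not justified as written, and their direct repair yields \eqref{eq:kop} only for $\delta\le1/3$; see Appendix~\ref{app:class}.

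\textbf{Classical tools:} The energy identity \eqref{eq:energy} is the standard semigroup formula for the variance \cite{bgl}, which is also the $L^2$ case of Littlewood--Paley--Stein theory \cite{stein}. The contour shift in Appendix~\ref{app:rate} is the usual way to estimate Fourier coefficients of analytic functions \cite{tw}.

\subsection{Organization}

Section~\ref{sec:idea} derives the energy identity. Section~\ref{sec:error} states the assumptions and proves both approximation theorems of \cite{kop}, and Section~\ref{sec:conclusion} concludes. Those proofs do not depend on the appendices. Appendix~\ref{app:class} discusses the original argument and determines the hypothesis classes for which \eqref{eq:kop} is true. Appendix~\ref{app:rate} adds an exponential rate in the Fourier case.

\section{Main Idea -- Integrating Exactly in Time}\label{sec:idea}

We write $\|\cdot\|$ for the norm of $L^2(\rho_\infty)$, for functions and vector fields alike. Time-dependent vector fields are measured in the Hilbert space $\cH$ with norm $\|v_t\|_\cH^2=\int_0^\infty\|v_t\|^2\dd t$. For a function $\phi$ we put
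\[
 \phi_t(x)=\mathbb{E}[\phi(x_t)\mid x_0=x].
\]

The only background we use is the reversibility of \eqref{eq:sde}, in its standard form \cite[Chapters~1 and~3]{bgl}. For smooth $V$ with $Z<\infty$, on $\R^d$ or on a flat torus, we have $\phi_t=e^{t\cL}\phi$, where $-\cL$ is the self-adjoint operator on $L^2(\rho_\infty)$ with quadratic form $\|\nabla\phi\|^2$. The form domain consists of all $\phi\in L^2(\rho_\infty)$ whose weak gradient lies in $L^2(\rho_\infty)$. By self-adjointness, an initial density $\phi\rho_\infty$ evolves into $\phi_t\rho_\infty$.

Let $f_0=1,f_1,f_2,\dots$ be real orthonormal eigenfunctions of $\cL$ with eigenvalues $0=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. For $\phi=\sum_{i\ge1}c_if_i$ in $L^2(\rho_\infty)$, the quadratic form reads
\begin{equation}\label{eq:form}
 \|\nabla\phi\|^2=\sum_{i\ge1}|\lambda_i|c_i^2,
\end{equation}
where both sides may be infinite. Applying this to $\phi_t=\sum_{i\ge1}e^{\lambda_it}c_if_i$ gives the \emph{energy identity}
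\begin{equation}\label{eq:energy}
 \|\nabla\phi_t\|_\cH^2=\sum_{i\ge1}c_i^2\int_0^\infty|\lambda_i|e^{2\lambda_it}\dd t=\frac12\|\phi\|^2 .
\end{equation}

Thus integration in time cancels the gradient exactly. To use this, we multiply the score error by $\rho_t/\rho_\infty$. What remains is a sum of two gradients of the form $\nabla\phi_t$ with bounded coefficients.

\section{Error Bounds in the Perturbative Regime}\label{sec:error}

We work under the following hypotheses, which are implied by those of \cite{kop}.

\begin{assumption}\label{ass}
Let $V$, $f_i$ and $\lambda_i$ be as in Section~\ref{sec:idea}. The data density is
\begin{equation}\label{eq:data}
 \rho_0=(1+\delta g)\rho_\infty,\qquad g=\sum_{i\ge1}p_if_i\ \text{ in }L^2(\rho_\infty),\qquad |g|\le1,\qquad 0<\delta<1,
\end{equation}
and there are finite numbers $r(m)$ such that
\begin{equation}\label{eq:r}
 \int\Big|\nabla\sum_{i\ge m}p_if_i\Big|^2\rho_0\dd x\le r(m),\qquad m\ge1 .
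\end{equation}
\end{assumption}

The normalizing factor $C_\rho$ of \cite{kop} equals one, because $g\perp f_0$. The range $0<\delta<1$ is implicit there: the ratio $\delta/(1-\delta)$ in \eqref{eq:kop} arises as $\sum_{k\ge1}\delta^k$. We do not need $V$ to be analytic, nor $r$ to be monotone or to tend to zero.

Since $g_t$ is an average of values of $g$, we have $|g_t|\le1$. Hence
\begin{equation}\label{eq:u}
 u_t:=\frac{\rho_t}{\rho_\infty}=1+\delta g_t\in[1-\delta,1+\delta],\qquad
 \sigma_t:=\nabla\log\rho_t+\nabla V=\frac{\delta\nabla g_t}{u_t}.
\end{equation}
By \eqref{eq:energy}, the field $\sigma$ belongs to $\cH$. In this notation the loss \eqref{eq:loss} is
\begin{equation}\label{eq:dist}
 \cJ(-\nabla V+v)=\frac12\big\|\sqrt{u_t}\,(\sigma_t-v_t)\big\|_\cH^2 .
\end{equation}

As in \cite[Eq.~(5)]{kop}, we split off the known term $-\nabla V$. For a finite-dimensional space $W\subset L^2(\rho_\infty;\R^d)$ we define
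\[
 \err(W)=\min_{v\in L^2([0,\infty),W)}\cJ(-\nabla V+v).
\]
The minimum is attained, because by \eqref{eq:dist} it is given by a projection onto a closed subspace of $\cH$, in an equivalent Hilbert norm.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $M\in\mathbb{N}$. Put $a=\sum_{i=1}^Mp_if_i$, $b=g-a$, and
\[
 s_M=-\nabla V+\delta\nabla a_t=-\nabla V+\delta\sum_{i=1}^Mp_ie^{\lambda_it}\nabla f_i .
\]
Then
\begin{equation}\label{eq:main}
 \cJ(s_M)\le\frac{\delta^2\big(\|b\|+\delta\|a\|\big)^2}{4(1-\delta)}
 \le\frac{3\delta^2}{4}\left(\frac{r(M+1)}{|\lambda_{M+1}|}+\Big(\frac{\delta}{1-\delta}\Big)^2\frac{r(1)}{|\lambda_1|}\right).
\end{equation}
In particular, since $|\lambda_{M+1}|\ge|\lambda_1|$, the bound \eqref{eq:kop} holds over every class that contains $s_M$.
\end{theorem}

\begin{proof}
Clearing the denominator in \eqref{eq:u} gives
\[
 u_t(\sigma_t-\delta\nabla a_t)=\delta\nabla g_t-\delta(1+\delta g_t)\nabla a_t=\delta\,(\nabla b_t-\delta g_t\nabla a_t).
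\]
Insert this in \eqref{eq:dist} and use $u_t\ge1-\delta$, $|g_t|\le1$ and \eqref{eq:energy}:
\[
 \cJ(s_M)=\frac{\delta^2}{2}\left\|\frac{\nabla b_t-\delta g_t\nabla a_t}{\sqrt{u_t}}\right\|_\cH^2
 \le\frac{\delta^2\big(\|\nabla b_t\|_\cH+\delta\|\nabla a_t\|_\cH\big)^2}{2(1-\delta)}
 =\frac{\delta^2\big(\|b\|+\delta\|a\|\big)^2}{4(1-\delta)} .
\]
This is the first inequality. For the second, Cauchy--Schwarz and $\|a\|^2+\|b\|^2=\|g\|^2$ give
\[
 \big(\|b\|+\delta\|a\|\big)^2=\big((1-\delta)\|b\|+\delta\|b\|+\delta\|a\|\big)^2\le3\big((1-\delta)^2\|b\|^2+\delta^2\|g\|^2\big).
\]
It remains to substitute
\[
 \|b\|^2\le\frac{\|\nabla b\|^2}{|\lambda_{M+1}|}\le\frac{r(M+1)}{(1-\delta)|\lambda_{M+1}|},\qquad
 \|g\|^2\le\frac{\|\nabla g\|^2}{|\lambda_1|}\le\frac{r(1)}{(1-\delta)|\lambda_1|},
\]
which follow from \eqref{eq:form}, \eqref{eq:r} and $\rho_0\ge(1-\delta)\rho_\infty$.
\end{proof}

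In \cite{kop} the hypothesis class is written $L^2([0,\infty),F_M)$ with $F_M=\{f_1,\dots,f_M\}$. It is taken there to contain this same field $s_M$, which is the only role of the hypothesis $V\in F_M$. Theorem~\ref{thm:main} therefore contains \cite[Theorem~3]{kop}.

In our notation, \eqref{eq:kop} holds for $\err(W)$ whenever $\nabla f_1,\dots,\nabla f_M\in W$. The span of these gradients always qualifies. So does the componentwise class
\[
 W_M=\big(\spn\{f_0,\dots,f_M\}\big)^d
\]
if $\spn\{f_0,\dots,f_M\}$ is closed under differentiation, as it is for Hermite or trigonometric polynomials up to a given degree. Proposition~\ref{prop:class} shows that, for a complete eigenbasis, the condition on $W$ cannot be weakened.

The term of order $\delta^4$ in \eqref{eq:main} does not vanish as $M\to\infty$. It disappears if we project the score instead of the density. For periodic Brownian motion on $\R/(2\pi/\omega)\mathbb{Z}$, where $V$ is constant, let $T_M=W_{2M}$ denote the real trigonometric polynomials of degree at most $M$.

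\begin{theorem}\label{thm:conv}
Assume \eqref{eq:data}, and let $\{f_i\}_{i\ge0}$ be complete in $L^2(\rho_\infty)$.
\begin{enumerate}
\item[(a)] We have $\err(W_M)\to0$ as $M\to\infty$.
\item[(b)] For periodic Brownian motion, suppose that $g=\sum_{k\ne0}\hat g_ke^{\mathrm{i}\omega kx}$ with $|\hat g_k|\le\gamma^{|k|}$ for some $0<\gamma<1$. Then $\err(T_M)\le Ce^{-2\eta M}$, where $C,\eta>0$ depend only on $\gamma$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\Pi_M$ be the orthogonal projection onto $W_M$. Taking $v_t=\Pi_M\sigma_t$ in \eqref{eq:dist} and using $u_t\le2$, we get
\begin{equation}\label{eq:proj}
 \err(W_M)\le\int_0^\infty\|\sigma_t-\Pi_M\sigma_t\|^2\dd t .
\end{equation}
The integrand tends to zero by completeness. It is at most $\|\sigma_t\|^2$, which is integrable because $\sigma\in\cH$. Dominated convergence finishes the proof.
\end{proof}

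The statement of \cite[Theorem~4]{kop} is that, in the setting of (b), each $\varepsilon>0$ admits an $M$ with $2\err(T_{2M})\le\varepsilon/|\lambda_1|$. This is a special case of (a). Part (b), proved in Appendix~\ref{app:rate}, adds that $M=O(\log(1/\varepsilon))$ suffices as $\varepsilon\to0$.

\section{Conclusion}\label{sec:conclusion}

Both approximation theorems of \cite{kop} come down to two facts: the semigroup preserves the bound $|g|\le1$, and the map $\phi\mapsto\sqrt2\,\nabla\phi_t$ is an isometry on mean-zero functions. The spectral gap and the function $r$ serve only to express the first bound of \eqref{eq:main} in the form \eqref{eq:kop}. That first bound does not use the ordering of the eigenvalues either, so it holds when $a$ collects any finite set of modes, such as a cluster basis of \cite{kop}. We have considered only the approximation error; for the statistical error, see \cite{miyatake}.

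\appendix

\section{The Original Argument and the Hypothesis Class}\label{app:class}

The proof in \cite{kop} uses the pointwise inequalities $|g_t(x)|\le|g(x)|$ and $|\nabla\phi_t(x)|\le e^{\lambda_1t}|\nabla\phi(x)|$, the latter for $\phi=g$ and $\phi=b$. Both can fail.

\begin{example}
For $V(x)=x^2/2$ and $g(x)=\sin x$, Assumption~\ref{ass} holds and
\[
 g_t(x)=e^{-(1-e^{-2t})/2}\sin(e^{-t}x).
\]
Here $g(\pi)=0$ and $g'(\pi/2)=0$, while $g_t(\pi)\ne0$ and $g_t'(\pi/2)\ne0$ for every $t>0$.
\end{example}

The first inequality can be replaced by $|g_t|\le1$, and the second is true in the norm of $L^2(\rho_\infty)$. One then changes weights through $\rho_t\le(1+\delta)\rho_\infty$ and $\rho_\infty\le\rho_0/(1-\delta)$. With these repairs, the original argument gives \eqref{eq:kop} with the right side multiplied by $(1+\delta)/(2(1-\delta))$. This factor exceeds one when $\delta>1/3$.

The next statement shows that Theorem~\ref{thm:main} covers every space $W$ for which \eqref{eq:kop} is valid.

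\begin{proposition}\label{prop:class}
Let $\{f_i\}_{i\ge0}$ be complete, and fix $M$ and a finite-dimensional space $W\subset L^2(\rho_\infty;\R^d)$. Then $\err(W)$ satisfies \eqref{eq:kop} for all $g,\delta,r$ as in Assumption~\ref{ass} if and only if $\nabla f_1,\dots,\nabla f_M\in W$.
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, let $Q$ be the orthogonal projection onto $W^\perp$. Take $g$ of mean zero with $|g|\le1$ and $\|\nabla g\|<\infty$. Since $\rho_0\le2\rho_\infty$, Assumption~\ref{ass} holds for every $\delta\in(0,1)$ with $r(m)=2\sum_{i\ge m}|\lambda_i|p_i^2$, which decreases to zero. By \eqref{eq:u} and \eqref{eq:dist},
\[
 \err(W)\ge\frac{(1-\delta)\delta^2}{2}\,\big\|Q(\nabla g_t/u_t)\big\|_\cH^2 .
\]
Combine this with \eqref{eq:kop}, divide by $\delta^2$ and let $\delta\to0$. Since $u_t\to1$ uniformly, we obtain
\begin{equation}\label{eq:nec}
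 \|Q\nabla g_t\|_\cH^2\le\frac{4}{|\lambda_1|}\sum_{i>M}|\lambda_i|p_i^2 .
\end{equation}
By homogeneity, \eqref{eq:nec} holds for all bounded $g$ of mean zero with $\|\nabla g\|<\infty$. By \eqref{eq:form} and \eqref{eq:energy}, both sides are continuous in the norm $\|\nabla g\|$.

Fix $1\le k\le M$. The functions $\max\{-n,\min\{f_k,n\}\}$, with their means subtracted, converge to $f_k$ in this norm as $n\to\infty$. So \eqref{eq:nec} holds for $g=f_k$, where it reads $\|Q\nabla f_k\|^2/(2|\lambda_k|)\le0$. Hence $\nabla f_k\in W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}(b)}\label{app:rate}

\begin{proof}
Choose $\eta>0$ so small that
\[
 q:=\gamma e^\eta<1\qquad\text{and}\qquad 2\sum_{k\ge1}(q^k-\gamma^k)\le\frac{1-\delta}{2}.
\]
The series $g_t(z)=\sum_{k\ne0}\hat g_ke^{-\omega^2k^2t}e^{\mathrm{i}\omega kz}$ is holomorphic in a neighbourhood of the strip $|\operatorname{Im}z|\le\eta/\omega$. On this strip,
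\[
 |g_t(z)-g_t(\operatorname{Re}z)|\le2\sum_{k\ge1}\gamma^k(e^{\eta k}-1)\le\frac{1-\delta}{2},\qquad
 |g_t'(z)|\le2\omega e^{-\omega^2t}\sum_{k\ge1}kq^k .
\]
The first estimate and \eqref{eq:u} give $|u_t(z)|\ge(1-\delta)/2$. Therefore $\sigma_t=\delta g_t'/u_t$ is holomorphic on the strip, and
\[
 |\sigma_t(z)|\le K\omega e^{-\omega^2t},\qquad K=\frac{4\delta q}{(1-\delta)(1-q)^2}.
\]
In the integral defining the $k$-th Fourier coefficient of $\sigma_t$, move the contour to $\operatorname{Im}z=-\operatorname{sgn}(k)\,\eta/\omega$. The vertical sides cancel by periodicity, so the coefficient has modulus at most $K\omega e^{-\omega^2t}e^{-\eta|k|}$. By \eqref{eq:proj} and Parseval's identity,
\[
 \err(T_M)\le K^2\int_0^\infty\omega^2e^{-2\omega^2t}\dd t\sum_{|k|>M}e^{-2\eta|k|}
 =\frac{K^2}{e^{2\eta}-1}\,e^{-2\eta M}.\qedhere
\]
\end{proof}

\begin{thebibliography}{10}

\bibitem{anderson}
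Anderson, B.D.O.: Reverse-time diffusion equation models. Stochastic Processes and their Applications \textbf{12}(3), 313--326 (1982)

\bibitem{song}
Song, Y., Sohl-Dickstein, J., Kingma, D.P., Kumar, A., Ermon, S., Poole, B.: Score-based generative modeling through stochastic differential equations. arXiv:2011.13456 (2020)

\bibitem{hyvarinen}
Hyv\"arinen, A.: Estimation of non-normalized statistical models by score matching. Journal of Machine Learning Research \textbf{6}, 695--709 (2005)

\bibitem{kop}
Khoo, Y., Oster, M., Peng, Y.: Optimization-free diffusion model -- a perturbation theory approach. arXiv:2505.23652 (2025)

\bibitem{shen}
Shen, Z., Wang, H., Riabiz, M., Oates, C.J.: Operator-informed score matching for Markov diffusion models. arXiv:2406.09084 (2024)

\bibitem{holk}
Holk, A., Strauch, C., Trottner, L.: Statistical guarantees for denoising reflected diffusion models. arXiv:2411.01563 (2024)

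\bibitem{miyatake}
Miyatake, B.: Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205 (2026)

\bibitem{bgl}
Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Grundlehren der mathematischen Wissenschaften, vol.~348. Springer, Cham (2014)

\bibitem{stein}
Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood--Paley Theory. Annals of Mathematics Studies, vol.~63. Princeton University Press, Princeton (1970)

\bibitem{tw}
Trefethen, L.N., Weideman, J.A.C.: The exponentially convergent trapezoidal rule. SIAM Review \textbf{56}(3), 385--458 (2014)

\end{thebibliography}

\end{document}
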